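# Generalised Wasserstein Barycentres of Curvature-Bounded Measures: Gaussian Extremality and a Sharp Compatibility Threshold for Random Maps of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Abstract · 2 Introduction to the Compatibility Problem · 3 Gaussian Inputs are Extremal · 4 Random Maps: Gaussian case · 5 Random Maps: general case · 6 Perspectives and Conclusion

## 1 Abstract

A generalised Wasserstein barycentre [8] is a measure on $\mathbb R^d$ whose images by linear maps $P_i:\mathbb R^d\to\mathbb R^{d_i}$ are as close as possible to given measures $\nu_i$. Tanguy's thesis [18] shows that random images determine a discrete measure as soon as $D=\sum_i d_i$ exceeds $d$. It also observes that arbitrary inputs need not be the images of any measure. We study this existence question for centred inputs $e^{-V_i}$ with $b^{-2}I\preceq\nabla^2V_i\preceq a^{-2}I$, and for a larger class defined in Section 2.

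In Section 3, we prove that for all maps and weights, the barycentre energy on this class is largest at Gaussian inputs. Hence every family in the class is the family of images of one measure if and only if every Gaussian family in the class is.

In Section 4, we compute the limiting energy of Gaussian inputs for Gaussian random maps of bounded rank, as $d\to\infty$ and $D/d\to\alpha>1$.

In Section 5, we deduce a sharp threshold in the same regime:

$$\alpha_*=\Big(\frac{b+a}{b-a}\Big)^2 .$$

If $\alpha<\alpha_*$, then almost surely, for large $d$, every family in the class is matched *exactly*, even one chosen after the maps. If $\alpha>\alpha_*$, the largest energy per coordinate tends to $\big(\frac{b-a}2-\frac{b+a}{2\sqrt\alpha}\big)^2>0$. No maps with unit rows can improve the threshold by more than a factor 34. For an individual non-Gaussian family with Lipschitz Brenier maps we obtain an upper bound on the energy, but not its exact threshold.

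## 2 Introduction to the Compatibility Problem

### 2.1 Notations

- The maps $P_i\in\mathcal M_{d_i,d}(\mathbb R)$, $i\in[\![1,p]\!]$, are stacked into $U\in\mathcal M_{D,d}(\mathbb R)$. We set $E=\operatorname{Im}U$, and $\Pi$ is the orthogonal projection onto $E^\perp$.
- Vectors of $\mathbb R^D$ and $D\times D$ matrices are cut into blocks of sizes $d_1,\dots,d_p$.
- $\mathcal B$ is the space of symmetric block-diagonal matrices, and $\mathcal B(a,b)=\{\Sigma\in\mathcal B: a^2I\preceq\Sigma\preceq b^2I\}$.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $Y^+,Y^-\succeq0$ are the positive and negative parts of a symmetric matrix.
- The spectral measure of a symmetric matrix is the empirical law of its eigenvalues.
- $\mathcal N_k$ is the standard Gaussian measure on $\mathbb R^k$, and $\xi$ is a standard Gaussian vector.

### 2.2 Reminders on Generalised Barycentres

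**Definition 2.2.1 — Energy [8] and compatibility**

Given weights $\lambda_i>0$ and inputs $\nu_i\in\mathcal P_2(\mathbb R^{d_i})$, let

$$\mathcal W(\nu)=\inf_{\gamma\in\mathcal P_2(\mathbb R^d)}\sum_{i=1}^p\lambda_i\mathrm W_2^2(\nu_i,P_i\#\gamma).\tag{GWB}$$

The family $\nu$ is *compatible* if some $\gamma$ satisfies $P_i\#\gamma=\nu_i$ for all $i$.

Define $Q\succeq0$ by $v^TQv=\min_x\sum_i\lambda_i|v_i-P_ix|^2$, so that $\operatorname{Ker}Q=E$. The multi-marginal formulation of [8] reads

$$\mathcal W(\nu)=\min\big\{\mathbb E[X^TQX]:\ X_i\sim\nu_i\text{ for all }i\big\}.\tag{1}$$

Thus $\nu$ is compatible if and only if $\mathcal W(\nu)=0$. The vector of means $\bar v$ contributes a separate term $\bar v^TQ\bar v$, so we only consider centred inputs. By the triangle inequality, $\sqrt{\mathcal W}$ is 1-Lipschitz for the distance $(\sum_i\lambda_i\mathrm W_2^2(\nu_i,\nu_i'))^{1/2}$.

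We identify a positive semi-definite $\Sigma\in\mathcal B$ with the Gaussian family $(\mathcal N(0,\Sigma_i))_i$. The cost in (1) only depends on the covariance of $X$, so

$$\mathcal W(\Sigma)=\min\{\operatorname{tr}(QC):\ C\succeq0,\ C_{ii}=\Sigma_i\text{ for all }i\}.\tag{2}$$

If $U$ has rank $D$, every family is compatible. Now let $D>d$ and let $U$ have a density. Finitely supported inputs that are fixed in advance, and not all $\delta_0$, are then almost surely incompatible, since $E$ avoids any given non-zero vector. Compatibility beyond $D=d$ therefore requires some regularity.

### 2.3 Measures of Bounded Volatility

**Definition 2.3.1 — The class $\mathcal V_k(a,b)$**

Let $0<a\le b$, and let $\beta$ be a standard Brownian motion in $\mathbb R^k$. We denote by $\mathcal V_k(a,b)$ the set of laws of $\int_0^1A_t\,\mathrm d\beta_t$, where $A$ is progressively measurable for the filtration of $\beta$, symmetric, and satisfies $aI\preceq A_t\preceq bI$.

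**Property 2.3.2 — Curvature bounds control the volatility**

1. Let $T$ be a Lipschitz gradient field with $aI\preceq\nabla T\preceq bI$ almost everywhere. If $T\#\mathcal N_k$ is centred, it belongs to $\mathcal V_k(a,b)$, with $A_t=A(t,\beta_t)$ and $A(t,x)=\mathbb E[\nabla T(x+\sqrt{1-t}\,\xi)]$.
2. Every centred probability density $e^{-V}$, with $V\in C^2$ and $b^{-2}I\preceq\nabla^2V\preceq a^{-2}I$, is of this form.

**Proof**

Itô's formula for the heat extension of $T$ gives $T(\beta_1)=\int_0^1A(t,\beta_t)\,\mathrm d\beta_t$, which is point 1.

Caffarelli's theorem [5, 6] states that the Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{\ell_0/\ell_1}$-Lipschitz when $\nabla^2V_0\preceq\ell_0I$ and $\nabla^2V_1\succeq\ell_1I\succ0$. Point 2 follows by applying it to the map from $\mathcal N_k$ to $e^{-V}$ and to its inverse. ∎

The Gaussians $\mathcal N(0,\Sigma)$ with $a^2I\preceq\Sigma\preceq b^2I$ satisfy point 2. The other members of the class need be neither symmetric nor close to one another in shape.

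### 2.4 Earlier Work

Problem (GWB) and its Gaussian case are due to Delon, Gozlan and Saint-Dizier [8]. The uniqueness threshold $D=d$ is established in [18, 19]. The results below concern existence, which [18, §4.1.1] raises but does not study.

When $d_i=1$ and $E$ is a hyperplane, compatibility is known as joint mixability. Criteria are available for monotone, symmetric unimodal and elliptical laws [20]. For Gaussian inputs on lines, compatibility is an ellipsoid fitting problem. The usual version [15] has $D$ of order $d^2$ and squared radii that vary by $O(d^{-1/2})$, whereas ours vary by a constant and may depend on the maps.

The closest high-dimensional results concern projection pursuit [3, 13, 14], which asks for the approximate empirical law of the coordinates of one vector $Ux$. Montanari and Zhou show that these laws lie within $1/\sqrt\alpha$ of the Gaussian [13]. They also realise laws of stochastic integrals by message passing, under a mean-square condition on the integrand [14]. For identical inputs on lines, Theorem 5.2.1 is a counterpart of that result. Our main theorem instead prescribes the law of each coordinate, separately and exactly.

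The coupling of Section 3 adapts the correlation between Brownian motions to their current state. This idea appears in local correlation models [12], in martingale embedding bounds [9] and in discrepancy walks [1]. We are not aware of an earlier statement of Theorem 3.1.1 or Theorem 5.1.1.

## 3 Gaussian Inputs are Extremal

### 3.1 The Extremality Theorem

**Theorem 3.1.1 — Gaussian extremality**

For all maps $P_i$, weights $\lambda_i>0$ and bounds $0<a_i\le b_i$,

$$\max_{\nu_i\in\mathcal V_{d_i}(a_i,b_i)}\mathcal W(\nu)=\max_{a_i^2I\preceq\Sigma_i\preceq b_i^2I}\mathcal W(\Sigma).$$

In particular, if these Gaussian families are all compatible, then so is every family with $\nu_i\in\mathcal V_{d_i}(a_i,b_i)$.

**Proof**

Let $M$ be the right-hand side, which is attained by continuity. The Gaussians belong to the class, so it suffices to prove $\mathcal W(\nu)\le M$.

— *Step 1: reduction to simple integrands*

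Let $t_k=k/n$. On $(t_k,t_{k+1}]$, replace the integrand defining $\nu_i$ by its average over $(t_{k-1},t_k]$, and by $a_iI$ when $k=0$. This preserves the bounds, and the integrals converge in $L^2$ as $n\to\infty$. By continuity of $\mathcal W$, we may assume that $\nu_i$ is the law of

$$\sum_{k<n}F_{i,k}\big(\beta|_{[0,t_k]}\big)\,(\beta_{t_{k+1}}-\beta_{t_k}),$$

where the $F_{i,k}$ are Borel, symmetric, and satisfy $a_iI\preceq F_{i,k}\preceq b_iI$.

— *Step 2: choosing a correlation*

Let $\mathcal R$ be the compact set of matrices $R\succeq0$ with identity diagonal blocks. Let $A\in\mathcal B$ satisfy $a_iI\preceq A_i\preceq b_iI$. Substituting $C=ARA$ in (2) gives

$$\min_{R\in\mathcal R}\operatorname{tr}(QARA)=\mathcal W(A^2)\le M.$$

Fix $\varepsilon>0$. By minimising over a fine enough finite subset of $\mathcal R$, we obtain a Borel map $A\mapsto R(A)$ with $\operatorname{tr}(QAR(A)A)\le M+\varepsilon$.

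— *Step 3: the coupling*

Let $B$ be a standard Brownian motion in $\mathbb R^D$. We build $\beta=(\beta_1,\dots,\beta_p)$ by induction, starting from $0$. At time $t_k$, let $A^{(k)}\in\mathcal B$ have blocks $F_{i,k}(\beta_i|_{[0,t_k]})$, and let $R^{(k)}=R(A^{(k)})$. Then set

$$\beta(t)=\beta(t_k)+(R^{(k)})^{1/2}\big(B(t)-B(t_k)\big),\qquad t\in[t_k,t_{k+1}].$$

The diagonal blocks of $R^{(k)}$ are identities. Conditionally on the whole past, each $\beta_i$ therefore moves as a standard Brownian motion on this interval. By induction, $\beta_i$ is a standard Brownian motion, and its increments after $t_k$ are independent of the whole past at $t_k$.

It follows that $X=\sum_{k<n}A^{(k)}(\beta(t_{k+1})-\beta(t_k))$ satisfies $X_i\sim\nu_i$. Its summands are martingale increments, hence

$$\mathbb E[X^TQX]=\frac1n\sum_{k<n}\mathbb E\operatorname{tr}\big(QA^{(k)}R^{(k)}A^{(k)}\big)\le M+\varepsilon.\tag{3}$$

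We conclude by (1). ∎

The construction draws a sample by solving one semi-definite program per step. For $\nu_i=T_i\#\mathcal N_{d_i}$ as in Property 2.3.2, we may use the blocks $A_i(t_k,\beta_i(t_k))$. Then $T_i(\beta_i(1))$ has law exactly $\nu_i$. Since $A_i(t,\beta_i(t))$ is a martingale, the Itô isometry gives

$$\mathbb E|T_i(\beta_i(1))-X_i|^2\le\frac1n\,\mathbb E\|A_i(1,\beta_i(1))-A_i(0,0)\|_F^2\le\frac{d_ib_i^2}{n}.\tag{4}$$

### 3.2 Consequence on Joint Mixability

**Corollary 3.2.1 — A sharp mixability criterion**

Every family $\nu_i\in\mathcal V_1(a_i,b_i)$ admits a coupling with $X_1+\dots+X_p=0$ if and only if $b_j\le\sum_{i\ne j}a_i$ for all $j$.

**Proof**

Choose $U$ with $E=\{v:\sum_iv_i=0\}$. Gaussians of standard deviations $\sigma_i$ are compatible if and only if some vectors of lengths $\sigma_i$ sum to zero. This is the polygon inequality $\sigma_j\le\sum_{i\neq j}\sigma_i$ for all $j$. Apply Theorem 3.1.1. ∎

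For instance, any three centred densities $e^{-V_i}$ with $1\le V_i''\le4$ can be coupled so as to sum to zero. The constant 4 cannot be increased.

## 4 Random Maps: Gaussian case

We now let $d\to\infty$, with $p$ and the $d_i$ depending deterministically on $d$. We assume:

$$\mathcal H_\alpha:\qquad U\text{ has i.i.d. }\mathcal N(0,1/d)\text{ entries},\qquad D/d\to\alpha\in(1,\infty),\qquad d_i\le h\text{ for a fixed }h.$$

We take $\lambda_i=1/D$, so that $Q=\Pi/D$ and $\mathcal W$ is an energy per coordinate. Compatibility does not depend on the weights. Almost-sure statements hold for any joint realisation of the matrices $U$.

### 4.1 Dual Certificates

The following lemma holds for every $U$.

**Lemma 4.1.1 — Duality**

1. A positive semi-definite $\Sigma\in\mathcal B$ is compatible if and only if $\operatorname{tr}(\Sigma Y)\le0$ for every $Y\in\mathcal B$ such that $U^TYU\preceq0$.
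2. Let $Z\in\mathcal B$ with $Z\prec I$, and let $Y=(I-Z)^{-1}-I$. If $U^TYU\preceq0$, then $Z\preceq\Pi$. If $Z\preceq\Pi+N$ with $N\succeq0$, then $U^TYU$ has at most $\operatorname{rank}N$ positive eigenvalues.

**Proof**

The compatible $\Sigma$ are the block-diagonal parts of the matrices $C=USU^T$ with $S\succeq0$. They form a convex cone, which is closed because $\operatorname{tr}C=\operatorname{tr}\Sigma$. Its polar cone is $\{Y\in\mathcal B:U^TYU\preceq0\}$. This proves point 1.

For point 2, we use the identity

$$\min_v\big(|v-e|^2-v^TZv\big)=-e^TYe,$$

where the minimum is attained at $v=(I+Y)e$. Taking for $e$ the projection of a given $v$ onto $E$ proves the first claim. For the second, let $e\in E$ and $v=(I+Y)e$. Then $-e^TYe\ge v^T(\Pi-Z)v\ge-v^TNv$, so $U^TYU\preceq U^T(I+Y)N(I+Y)U$. ∎

### 4.2 Some Random Matrix Results

We use the following standard bounds [7]. For a $k\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, the largest singular value exceeds $1+\sqrt{k/d}+\tau$ with probability at most $e^{-d\tau^2/2}$. When $k\le d$, the smallest one is below $1-\sqrt{k/d}-\tau$ with probability at most $e^{-d\tau^2/2}$. In particular, almost surely $\|U\|\le C_0:=2+\sqrt\alpha$ for large $d$.

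**Theorem 4.2.1 — Marchenko–Pastur law with signed weights [16]**

Assume $\mathcal H_\alpha$. Let $Y_d$ be deterministic symmetric $D\times D$ matrices whose spectral measures converge weakly to a probability measure $H$. Then the spectral measure of $U^TY_dU$ converges weakly, in probability, to a probability measure $\mu_H$. Its transform $G(z)=\int(z-x)^{-1}\mathrm d\mu_H(x)$ satisfies

$$z=\frac1{G(z)}+\alpha\int\frac{y}{1-yG(z)}\,\mathrm dH(y),\qquad\operatorname{Im}z>0.\tag{5}$$

This is stated in [16] for diagonal $Y_d$, and extends by rotation invariance.

Our dual certificates depend on $U$. They have only $O(d)$ parameters, whereas spectral statistics concentrate at speed $d^2$, as in [11]. This allows a union bound.

**Lemma 4.2.2 — Weights chosen after the maps**

Under $\mathcal H_\alpha$, the following holds almost surely. Let $Y_d\in\mathcal B$ be any matrices, along any subsequence, whose spectral measures converge weakly to a probability measure $H$. If $U^TY_dU$ has $o(d)$ positive eigenvalues, then $\mu_H((0,\infty))=0$.

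**Proof**

Let $f(x)=\min(x_+,1)$ and $\Phi(Y,U)=\frac1d\operatorname{tr}f(U^TYU)$. Let $\overline\Phi(Y)$ be its expectation over $U$ for a fixed $Y$.

— *Step 1: bounded weights*

Let $\|Y\|\le K$. By the Hoffman–Wielandt inequality, $\Phi(Y,\cdot)$ is $2KC_0/\sqrt d$-Lipschitz for $\|\cdot\|_F$ on the convex set $\{\|U\|\le C_0\}$. Compose it with the metric projection onto this set, and call the result $\Phi'$. Then $|\mathbb E\Phi'-\overline\Phi(Y)|\le\mathbb P(\|U\|>C_0)\to0$, and Gaussian concentration gives

$$\mathbb P(|\Phi'-\mathbb E\Phi'|>\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2d^2}{8K^2C_0^2}\Big).$$

The space $\mathcal B$ has dimension at most $hD$, so its ball of radius $K$ has an $\varepsilon$-net of size $e^{O(d)}$. Moreover $\Phi'$ is $C_0^2$-Lipschitz in $Y$ for the operator norm. By a union bound and the Borel–Cantelli lemma, almost surely, for every integer $K$,

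$$\sup_{Y\in\mathcal B,\ \|Y\|\le K}|\Phi(Y,U)-\overline\Phi(Y)|\to0.$$

— *Step 2: general weights*

Fix such a realisation and a sequence $Y_d$ as in the statement. Replace by $0$ the eigenvalues of $Y_d$ of modulus larger than $K$. The result is still in $\mathcal B$. By interlacing, this changes $\Phi$ by at most $\alpha H(|y|\ge K)+o(1)$, whatever the matrix $U$.

Letting $K\to\infty$, we get $\Phi(Y_d,U)-\overline\Phi(Y_d)\to0$. By hypothesis $\Phi(Y_d,U)\to0$, hence $\overline\Phi(Y_d)\to0$. The $Y_d$ are now fixed matrices, so Theorem 4.2.1 applies to an independent copy of $U$. It gives $\int f\,\mathrm d\mu_H=0$. ∎

The next lemma is in the spirit of the support analysis of [17].

**Lemma 4.2.3 — A consequence of having no positive spectrum**

Suppose that $y_*:=\sup\operatorname{supp}H\in(0,\infty)$ and $\mu_H((0,\infty))=0$. Then for every $\delta>0$ there is $t\in(0,1/y_*)$ such that

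$$\int\frac{ty}{1-ty}\,\mathrm dH(y)\le-\frac1\alpha+\delta.$$

**Proof**

The function $G$ extends holomorphically across $(0,\infty)$, where it is positive and strictly decreasing to $0$. Thus $1/G$ maps $(0,\infty)$ onto an interval $(q_0,\infty)$ with $q_0\ge0$.

For $\operatorname{Im}z>0$ we have $\operatorname{Im}G<0$, so the imaginary part of (5) gives $\alpha\int y^2|1/G-y|^{-2}\mathrm dH<1$. Letting $z$ tend to the positive axis, Fatou's lemma yields

$$\alpha\int\frac{y^2}{(q-y)^2}\,\mathrm dH(y)\le1\qquad\text{for all }q>q_0.$$

If $q_0<y_*$, then $H((q_0,y_*])>0$, and the integral of the left side over $q\in(q_0,y_*+1)$ is infinite. This is impossible, so $t:=G(x)<1/y_*$ for every $x>0$.

The integrand of (5) is therefore bounded for $z$ near $x$, and (5) holds at $z=x$. Multiplying it by $t$ gives

$$1+\alpha\int\frac{ty}{1-ty}\,\mathrm dH=xt\le\frac x{y_*}.$$

It remains to take $x$ small. ∎

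Spectral measures do not see a few very large eigenvalues. To obtain an energy that is exactly zero, we must control these as well.

**Lemma 4.2.4 — Certificates are bounded above**

Under $\mathcal H_\alpha$, there is $K=K(\alpha,h)$ such that the following holds almost surely for large $d$. If $Y\in\mathcal B$, $U^TYU\preceq0$ and $\operatorname{tr}Y^-\le D$, then $Y\preceq KI$.

**Proof**

For a set $J$ of blocks, let $U_J$ collect the corresponding rows. Let $\varepsilon=\varepsilon(\alpha,h)$ be small. If $|J|\le\varepsilon D$, then $U_JU_J^T\succeq I/4$ except with probability $e^{-d/32}$. There are at most $e^{d/64}$ such sets. So almost surely, for large $d$, the inequality holds for all of them.

Let $y$ be the largest eigenvalue of $Y$, with a unit eigenvector $e$ supported in a single block. Let $J$ consist of this block and of all blocks with $\|Y_i^-\|>2/\varepsilon$. Then $|J|\le1+\varepsilon D/2\le\varepsilon D$. Hence some $x$ with $|x|\le2$ satisfies $U_Jx=e_J$, and

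$$0\ge x^TU^TYUx\ge y-\frac2\varepsilon\cdot4C_0^2 .$$

We may take $K=8C_0^2/\varepsilon$. ∎

### 4.3 The Energy of Gaussian Inputs

For $\Sigma\in\mathcal B(a,b)$, let $m$ and $s$ be the mean and the standard deviation of the $D$ eigenvalues of $\Sigma^{1/2}$. Define

$$\Psi(m,s)=\frac1\alpha\big(s\sqrt{\alpha-1}-m\big)_+^2 .$$

By the Cauchy–Schwarz inequality, for every $c>0$,

$$\frac{s\sqrt{\alpha-1}-m}{\sqrt\alpha}\le\sqrt{s^2+(m-c)^2}-\frac c{\sqrt\alpha},\qquad\text{with equality at }c=m+\frac s{\sqrt{\alpha-1}}.\tag{6}$$

**Theorem 4.3.1 — Energy and threshold for Gaussian inputs**

Assume $\mathcal H_\alpha$. Almost surely, for all $0<a\le b$ and $\varepsilon>0$, the following hold for large $d$.

1. Every $\Sigma\in\mathcal B(a,b)$ is the block-diagonal part of some $C\succeq0$ such that
$$\frac{\operatorname{tr}(\Pi C)}D+\frac{\|C\|}{\sqrt D}\le\Psi(m,s)+\varepsilon .$$
In particular, $\mathcal W(\Sigma)\le\Psi(m,s)+\varepsilon$.
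2. Every $\Sigma\in\mathcal B(a,b)$ with $s\sqrt{\alpha-1}\le m-\varepsilon$ is compatible.

Furthermore:

3. For each deterministic sequence $\Sigma\in\mathcal B(a,b)$, almost surely $\mathcal W(\Sigma)-\Psi(m,s)\to0$.

A deterministic Gaussian family thus has the threshold $\alpha=1+m^2/s^2$. The bound on $\|C\|$ will be used in Section 5.2.

**Proof**

In Steps 1 and 2, we fix a realisation satisfying Lemmas 4.2.2 and 4.2.4. Given $\Sigma$ and $Y$, list the eigenvalues $\sigma_j$ of $\Sigma^{1/2}$ and $y_j$ of $Y$ in increasing order. Let $\Lambda_d$ be the empirical law of the pairs $(\sigma_j,y_j)$. For increasing $\varphi$, von Neumann's trace inequality gives $\operatorname{tr}(\Sigma\varphi(Y))\le\sum_j\sigma_j^2\varphi(y_j)$.

We also use the following form of the arithmetic–geometric mean inequality:

$$\sigma^2(1-1/u)\le(\sigma-c)^2+c^2(u-1)\qquad(\sigma,c,u>0).\tag{7}$$

— *Step 1: the upper bound*

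Write $\sqrt D\|C\|$ as the maximum of $\operatorname{tr}(NC)$ over $N\succeq0$ with $\operatorname{tr}N=\sqrt D$. The point $C=\Sigma$ is strictly feasible in (2). The minimax theorem and semi-definite duality therefore give

$$\min_C\big(\operatorname{tr}(\Pi C)+\sqrt D\|C\|\big)=\sup\big\{\operatorname{tr}(\Sigma Z):\ Z\in\mathcal B,\ Z\preceq\Pi+N,\ N\succeq0,\ \operatorname{tr}N=\sqrt D\big\}.$$

If point 1 fails, then along a subsequence there are $\Sigma,Z,N$ with $\operatorname{tr}(\Sigma Z)/D\ge\Psi(m,s)+\varepsilon$.

Let $\eta=\min(\frac12,\frac\varepsilon{4b^2})$, and let $N'$ be the spectral part of $N$ above $\eta$. Then $N\preceq\eta I+N'$ and $\operatorname{rank}N'\le\sqrt D/\eta$. Obtain $Z'\in\mathcal B$ from $Z-2\eta I$ by capping its eigenvalues at $1-\eta$. Since $Z-2\eta I\preceq(1-\eta)I+N'$, the capping removes a trace of at most $\sqrt D$. Hence

$$Z'\preceq\Pi+N',\qquad\operatorname{tr}(\Sigma Z')/D\ge\Psi(m,s)+\varepsilon/2-o(1).$$

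Let $Y=(I-Z')^{-1}-I$. Its spectrum lies in $(-1,1/\eta]$, and $Z'=Y(I+Y)^{-1}$. By Lemma 4.1.1, $U^TYU$ has $o(d)$ positive eigenvalues.

Extract a weak limit $\Lambda$ of $\Lambda_d$, with second marginal $H$, and let $m,s$ now denote the limiting values. The function $\sigma^2y/(1+y)$ is continuous from $[a,b]\times[-1,1/\eta]$ to $[-\infty,b^2]$, so

$$\Psi(m,s)+\frac\varepsilon2\le\int\frac{\sigma^2y}{1+y}\,\mathrm d\Lambda.\tag{8}$$

In particular $H$ charges $(0,\infty)$. By Lemmas 4.2.2 and 4.2.3, each $\delta\in(0,1/\alpha)$ provides a number $t$. Applying (7) with $u=(1+y)/(1-ty)$ gives

$$\frac{\sigma^2y}{1+y}\le\frac{(\sigma-c)^2}{1+t}+\frac{c^2}t\cdot\frac{ty}{1-ty}.$$

Set $r^2=s^2+(m-c)^2$ and $\rho^2=c^2(1/\alpha-\delta)$. The integral in (8) is then at most

$$\frac{r^2}{1+t}-\frac{\rho^2}t\le(r-\rho)_+^2 .$$

The last inequality is clear if $r\le\rho$, and follows from Cauchy–Schwarz otherwise. Choose $c$ optimal in (6) and let $\delta\to0$. The bound tends to $\Psi(m,s)$, which contradicts (8).

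— *Step 2: exact compatibility*

Suppose that point 2 fails along a subsequence. Lemma 4.1.1 provides $Y\in\mathcal B$ with $U^TYU\preceq0$ and $\operatorname{tr}(\Sigma Y)>0$. We have $Y^-\ne0$, since otherwise Lemma 4.2.4 would apply to every positive multiple of $Y$. Rescale so that $\operatorname{tr}Y^-=D$. Then $Y\preceq KI$.

The laws $\Lambda_d$ are tight. Extract a limit $\Lambda$, with second marginal $H$, and again let $m,s$ denote the limiting values. As $\sigma^2y$ is continuous and bounded above, $\int\sigma^2y\,\mathrm d\Lambda\ge0$.

If $H((0,\infty))=0$, then $\operatorname{tr}Y^+=o(D)$. This gives $\operatorname{tr}(\Sigma Y)\le o(D)-a^2D<0$, a contradiction.

Otherwise, take $t$ from Lemmas 4.2.2 and 4.2.3, and apply (7) with $u=1/(1-ty)$:

$$t\int\sigma^2y\,\mathrm d\Lambda\le s^2+(m-c)^2-c^2\Big(\frac1\alpha-\delta\Big).$$

For $c$ optimal in (6), the hypothesis $s\sqrt{\alpha-1}\le m-\varepsilon$ gives $s^2+(m-c)^2<c^2/\alpha$. The right side is thus negative for small $\delta$, a contradiction.

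— *Step 3: the lower bound*

Only the dimensions where $\Psi(m,s)>0$ matter. For these, let $c$ be optimal in (6), and set

$$\theta_*=1-\frac c{\alpha(c-m)},\qquad L=m^2+s^2-cm .$$

Substituting the value of $c$ shows that $\theta_*\in(0,1)$, $0<L\le b^2$ and $\theta_*L=\Psi(m,s)$.

Fix $\eta>0$. If $\theta_*\le\eta$, then $\Psi(m,s)\le\eta b^2$. Otherwise, define

$$\theta=\theta_*-\eta,\qquad Z=\theta(I-c\Sigma^{-1/2}),\qquad Y=(I-Z)^{-1}-I,\qquad t=\frac{1-\theta}\theta .$$

A direct computation gives $(I-tY)^{-1}=\theta I+(1-\theta)\Sigma^{1/2}/c\succ0$. Since $(c-m)/c>1/\alpha$,

$$\frac1D\operatorname{tr}(I-tY)^{-1}=1-(1-\theta)\frac{c-m}c\le1-\frac{1+\eta}\alpha .$$

Let $\mathcal K=\{v:|v|=1,\ v^TYv\ge0\}$, which is non-empty because $\operatorname{tr}(\Sigma Z)=D\theta L>0$. On this set $v^T(I-tY)v\le1$. Its Gaussian width therefore satisfies

$$w(\mathcal K):=\mathbb E\sup_{v\in\mathcal K}\xi\cdot v\le\big(\operatorname{tr}(I-tY)^{-1}\big)^{1/2}.$$

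The space $E$ has the law of the kernel of a standard Gaussian $k\times D$ matrix $\Gamma$, where $k=D-d$. Gordon's inequality [10] states that

$$\mathbb E\min_{v\in\mathcal K}|\Gamma v|\ge\frac k{\sqrt{k+1}}-w(\mathcal K).$$

Here the right side is at least $c_\eta\sqrt D$ for large $d$, with $c_\eta>0$. The minimum is 1-Lipschitz in $\Gamma$, so $E\cap\mathcal K=\varnothing$ except with probability $e^{-c_\eta^2D/2}$.

On this event $U^TYU\preceq0$, and Lemma 4.1.1 gives $Z\preceq\Pi$. By (2),

$$\mathcal W(\Sigma)\ge\operatorname{tr}(\Sigma Z)/D=\theta L\ge\Psi(m,s)-\eta b^2 .$$

The Borel–Cantelli lemma and point 1 now prove point 3. ∎

## 5 Random Maps: general case

### 5.1 The Sharp Threshold

**Theorem 5.1.1 — Compatibility threshold**

Assume $\mathcal H_\alpha$. Fix $0<a<b$, and let $\alpha_*=\big(\frac{b+a}{b-a}\big)^2$. Almost surely:

1. If $\alpha<\alpha_*$, then for large $d$, every family $\nu_i\in\mathcal V_{d_i}(a,b)$ is compatible.
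2. For any value of $\alpha$,
$$\max_{\nu_i\in\mathcal V_{d_i}(a,b)}\mathcal W(\nu)\longrightarrow\Big(\frac{b-a}2-\frac{b+a}{2\sqrt\alpha}\Big)_+^2 .$$

The limit is positive exactly when $\alpha>\alpha_*$. It is achieved by a Gaussian family that does not depend on the maps. Both points therefore also hold for the class of centred densities $e^{-V_i}$ with $V_i\in C^2$ and $b^{-2}I\preceq\nabla^2V_i\preceq a^{-2}I$.

**Proof**

By Theorem 3.1.1, it suffices to consider $\Sigma\in\mathcal B(a,b)$. All eigenvalues of $\Sigma^{1/2}$ lie within $(b-a)/2$ of $c=(a+b)/2$. By (6),

$$\frac{s\sqrt{\alpha-1}-m}{\sqrt\alpha}\le\frac{b-a}2-\frac{b+a}{2\sqrt\alpha}.\tag{9}$$

The right side is negative when $\alpha<\alpha_*$, so point 1 follows from point 2 of Theorem 4.3.1. The upper bound in point 2 follows from point 1 of that theorem.

For the lower bound, let $\Sigma$ be diagonal, with $\lfloor D(1-\alpha^{-1/2})/2\rfloor$ entries equal to $b^2$ and the others equal to $a^2$. Then

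$$m\to\frac{a+b}2-\frac{b-a}{2\sqrt\alpha},\qquad s\to\frac{b-a}2\sqrt{1-\frac1\alpha}.$$

In the limit, (9) is an equality. We conclude by point 3 of Theorem 4.3.1. ∎

*Other laws for the maps.* Theorem 5.1.1 also holds for rows uniform on the unit sphere, and for independent uniformly random $P_i$ with orthonormal rows. Both models are obtained by replacing $U$ with $SU$, where $S$ is block-diagonal and normalises the rows or the blocks. The singular value bounds give $\|S-I\|\to0$ almost surely.

Consequently $\Pi$ changes by $o(1)$ in norm, which preserves point 2. Moreover, $\Sigma$ is compatible for $SU$ if and only if $S^{-1}\Sigma S^{-T}$ is compatible for $U$. Point 1 follows by enlarging $[a,b]$ slightly and applying Theorem 3.1.1 to $SU$.

*Some restriction on the ranks is necessary.* Two maps with orthonormal rows and $d_1+d_2>d$ share a unit linear form. The inputs $\mathcal N(0,a^2I)$ and $\mathcal N(0,b^2I)$ are then incompatible, however close $D/d$ is to 1.

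### 5.2 A Bound for a Given Family

For an individual family, the extreme values $a$ and $b$ can be replaced by averages. The conclusion is then asymptotic.

**Theorem 5.2.1 — Energy of a given family**

Assume $\mathcal H_\alpha$. Almost surely, for all $b,\varepsilon>0$, the following holds for large $d$. Let $\nu_i=T_i\#\mathcal N_{d_i}$ be any centred inputs, where each $T_i$ is the $b$-Lipschitz gradient of a convex function. Define $m$ and $s\ge0$ by

$$m=\frac1D\sum_i\mathbb E\operatorname{tr}\nabla T_i(\xi),\qquad m^2+s^2=\frac1D\sum_i\mathbb E\|\nabla T_i(\xi)\|_F^2 .$$

Then $\mathcal W(\nu)\le\Psi(m,s)+\varepsilon$.

**Proof**

Replacing $T_i$ by $T_i+a\,\mathrm{Id}$ changes $\sqrt{\mathcal W}$ and $m$ by at most $a$, and leaves $s$ unchanged. After enlarging $b$, we may therefore assume $aI\preceq\nabla T_i\preceq bI$ for a small fixed $a>0$. Fix an integer $n$ and $\eta\in(0,1)$.

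— *Step 1: weakly correlated increments*

Run the coupling of Theorem 3.1.1 with the blocks $A_i(t_k,\beta_i(t_k))$. Restrict the correlations to those with $\|R\|\le K\sqrt D$, where $K=(b^2+1)/a^2$.

Let $c=m+s/\sqrt{\alpha-1}$ and $\zeta_k=\|A^{(k)}-cI\|_F^2/D$. By point 1 of Theorem 4.3.1 and (6), for large $d$ we can still achieve

$$\operatorname{tr}\big(QA^{(k)}R^{(k)}A^{(k)}\big)\le\big(\sqrt{\zeta_k}-c/\sqrt\alpha\big)_+^2+2\eta .\tag{10}$$

— *Step 2: concentration of $\zeta_k$*

Jensen's inequality gives $\mathbb E\zeta_k\le s^2+(m-c)^2$.

We can write $\zeta_k=\frac1D\sum_if_i(\beta_i(t_k))$. Since $k<n$, the matrix $A_i(t_k,\cdot)$ is a bounded function smoothed by a Gaussian of variance at least $1/n$. Hence the $f_i$ are $\ell$-Lipschitz, with $\ell=\ell(n,b,h,\alpha)$.

For $j\le k$, the conditional expectation of $\zeta_k$ at time $t_j$ has the same form, with the $f_i$ replaced by their heat extensions. It is thus an $\ell/\sqrt D$-Lipschitz function of $\beta(t_j)$. By the Gaussian Poincaré inequality, each increment of this martingale has variance at most $(\ell^2/D)\,K\sqrt D/n$. Therefore $\operatorname{Var}\zeta_k\le K\ell^2/\sqrt D$.

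— *Step 3: conclusion*

The function $\zeta\mapsto(\sqrt\zeta-c/\sqrt\alpha)_+^2$ is non-decreasing and 1-Lipschitz. By the equality case of (6), the expectation of (10) is at most $\Psi(m,s)+2\eta+o(1)$. The identity in (3) and the bound (4) give

$$\sqrt{\mathcal W(\nu)}\le\big(\Psi(m,s)+2\eta+o(1)\big)^{1/2}+b/\sqrt n,$$

uniformly in $\nu$. It remains to take $\eta$ small and $n$ large. ∎

By Theorem 4.3.1, this bound is attained for deterministic Gaussian families in $\mathcal B(a,b)$.

As a non-Gaussian example, let every $\nu_i$ be uniform on $[-1,1]$. Then $T_i'$ is proportional to the Gaussian density, and $m^2/(m^2+s^2)=\sqrt3/2$. Hence $\mathcal W(\nu)\to0$ whenever $\alpha\le4+2\sqrt3\approx7.46$.

### 5.3 Discussing Arbitrary Maps

**Property 5.3.1 — Random maps are optimal up to a constant**

Let $0<a<b$, and let the $P_i$ be any maps with unit rows. If $D\ge34\,\alpha_*d$, then some $\Sigma\in\mathcal B(a,b)$ is incompatible.

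**Proof**

Let $\ell=\lfloor D/(2d)\rfloor\ge16\alpha_*$ and $\kappa=(\sqrt\ell+1)/(\sqrt\ell-1)$. The theorem of Batson, Spielman and Srivastava [2] provides a diagonal matrix $\Omega\succeq0$, with at most $\ell d$ non-zero entries, such that

$$U^TU\preceq U^T\Omega U\preceq\kappa^2U^TU .$$

Let $Y=I-\Omega$. Then $U^TYU\preceq0$ and $\operatorname{tr}Y^+\ge D/2$. Since the rows are unit vectors, taking traces gives $\operatorname{tr}Y\ge-(\kappa^2-1)D$.

Let $\Sigma$ be diagonal, equal to $b^2$ where $Y$ is positive and to $a^2$ elsewhere. Then

$$\frac{\operatorname{tr}(\Sigma Y)}{a^2D}\ge\frac12\Big(\frac{b^2}{a^2}-1\Big)-(\kappa^2-1)=\frac{2\sqrt{\alpha_*}}{(\sqrt{\alpha_*}-1)^2}-\frac{4\sqrt\ell}{(\sqrt\ell-1)^2}\ge\frac2{\sqrt{\alpha_*}}-\frac{16}{9\sqrt{\alpha_*}}>0 .$$

We conclude by Lemma 4.1.1. ∎

### 5.4 Consequence on Sliced Barycentres

Bonneel et al. [4] average measures in two ways. One takes a one-dimensional barycentre in each direction and then inverts the Radon transform approximately. The other minimises a sliced energy. The one-dimensional barycentres need not be the projections of any measure, but below the threshold they are, along the sampled directions.

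**Property 5.4.1 — Slice-wise barycentres are realised exactly**

Fix $0<a<b$. Let $\theta_1,\dots,\theta_p$ be independent and uniform on the unit sphere, let $P_i=\theta_i^T$, and let $p/d\to\alpha\in(1,\alpha_*)$. Almost surely, the following holds for large $d$.

Let $\gamma_1,\dots,\gamma_J$ be any probability densities $e^{-V_j}$ on $\mathbb R^d$, with $V_j\in C^2$ and $b^{-2}I\preceq\nabla^2V_j\preceq a^{-2}I$. Let $\omega$ be a probability vector. Then there is a measure $\gamma$ such that, for every $i$, $P_i\#\gamma$ is the $\omega$-barycentre of the $P_i\#\gamma_j$.

This $\gamma$ minimises $\frac1p\sum_i\sum_j\omega_j\mathrm W_2^2(P_i\#\gamma,P_i\#\gamma_j)$, and does so separately for each $i$.

**Proof**

We may centre the $\gamma_j$, and translate $\gamma$ afterwards by the weighted average of their means.

The potential of $P_i\#\gamma_j$ has second derivative at least $b^{-2}$, by Prékopa's theorem. This derivative equals a conditional mean of $\partial^2_{\theta_i}V_j$ minus a conditional variance, so it is also at most $a^{-2}$. By Property 2.3.2, $P_i\#\gamma_j=T_{ij}\#\mathcal N_1$ with $a\le T_{ij}'\le b$.

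The one-dimensional barycentre is $(\sum_j\omega_jT_{ij})\#\mathcal N_1$, which lies in $\mathcal V_1(a,b)$. Apply Theorem 5.1.1 for unit rows. ∎

## 6 Perspectives and Conclusion

### 6.1 Perspectives

Three questions are left open.

- Theorem 5.1.1 is sharp for a class of inputs, and Theorem 4.3.1 is sharp for each deterministic Gaussian family. For a fixed non-Gaussian family, Theorem 5.2.1 is only an upper bound. The exact threshold appears to be a spin glass quantity, as in [14].
- At $\alpha=\alpha_*$ the largest energy tends to zero, but we do not decide exact compatibility. We also do not treat ranks that grow with $d$.
- We do not know whether the constant 34 in Property 5.3.1 can be lowered to $1+o(1)$, which would make random maps asymptotically optimal.

### 6.2 Conclusion

For centred measures with two-sided curvature bounds, the worst case of the generalised barycentre problem is Gaussian, whatever the maps. For random maps of bounded rank, this worst case has a closed form in high dimension. Discrete inputs fixed in advance stop fitting together at $D=d$. Curvature-bounded inputs all fit together exactly up to $D\sim\big(\frac{b+a}{b-a}\big)^2d$, and this threshold tends to the discrete one as $b/a\to\infty$.
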